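# How Wrong Must a Kernel Be? Accuracy Limits of the Kernel Regime on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohamadi, Li, Wu and Sutherland (2024) proved that permutation-equivariant kernel methods have large square loss on modular addition until they see a constant fraction of the data. They asked whether classification error behaves similarly. We study this question for methods with a non-random kernel, on sums of $m$ residues modulo $p$. When $p^{m-1}\log p\ll n\ll p^m$, the best error attainable from $n$ samples stays at a floor $\varepsilon(p,m)$. We bound this floor below independently of $p$, which gives the requested lower bound for these methods. We then show that the floor is small and depends on the arithmetic of $p$. It equals $2^{-m}$ exactly for every even $p$. If the least prime factor $\ell$ of $p$ is at most $m$, it is $\ell^{-(1+o(1))m}$. Finally, for large even $p$, reaching 99% accuracy takes $p^{\Theta(\sqrt m)}$ samples, out of $p^m$ possible inputs.

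## 1 Introduction

Networks trained on modular addition often fit their training set long before they generalize (Power et al., 2022). One explanation is that they start as kernel predictors and learn features only later (Lyu et al., 2024; Kumar et al., 2024). This explanation needs a reason why kernel predictors fail.

Mohamadi et al. (2024) found one in symmetry. Training is equivariant under renaming the residues, so a kernel method must handle every relabelled addition table equally well. They deduced that small square loss requires a constant fraction of all possible data, for any number of summands.

Grokking, however, is usually measured by accuracy, and a predictor with large square loss can rank every label correctly. Mohamadi et al. therefore left a classification lower bound as an open problem. It has two parts:

1. ***Must*** an equivariant kernel method misclassify a constant fraction of the inputs?
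2. ***How large*** can that fraction be proved to be?

**Our Contributions.** We allow any non-random kernel and any equivariant rule for choosing its coefficients. We reduce both questions to one quantity, the error floor $\varepsilon(p,m)$ (Theorem 2.3). For two summands, known results on matrix multiplication then give a maximum accuracy of $3/4+o(1)$ (Proposition 4.4). More summands require different arguments.

With $\ell$ the least prime factor of $p$, our **main results** are:

1. **A lower bound for every modulus.** We prove $\varepsilon(p,m)\ge\min\{\ell,\,m2^{m+3}\}^{-m}$. For fixed $m$, vanishing error thus requires $\Omega(p^m)$ samples (Section 4.1).
2. **The exact floor for even moduli.** We prove $\varepsilon(p,m)=2^{-m}$. Hence $p$-way addition has the same floor as parity (Section 3.1).
3. **Odd moduli are exponentially easier.** A construction gives $\varepsilon(p,m)\le\min\{\ell,m\}^{-(1-o(1))m}$. This matches the exponent of the lower bound whenever $\ell\le m$ (Section 4.2).
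4. **High accuracy needs few samples.** For large even $p$, any fixed accuracy in $(1/2,1)$ has sample complexity $p^{\Theta(\sqrt m)}$ (Section 3.2).

The definition of Mohamadi et al. also permits random kernels, such as the tangent kernel of a finite-width network. Our constructions belong to their class, but our lower bounds do not cover random kernels.

## 2 Preliminaries and Setup

**Notations.** Throughout, $p,m\ge2$, and $\ell$ is the least prime factor of $p$. We write $\bar u\in\{0,\dots,p-1\}$ for the representative of $u\in\mathbb Z_p$, $e_i$ for the $i$th unit vector, and $a_I$ for the coordinates of $a$ in $I$.

**Setup.** The inputs are $a\in\mathcal X=\mathbb Z_p^m$, with labels $y(a)=a_1+\dots+a_m$. The training set $\mathcal D$ consists of $n$ independent uniform inputs and their labels.

A *score* is a function $F:\mathcal X\times\mathbb Z_p\to\mathbb R$. It is *correct at* $a$ if $F(a,y(a))>F(a,c)$ for all $c\ne y(a)$. Its error $L_0(F)$ is the fraction of inputs where it is not correct. Adding a function of $a$ alone does not change the error. Breaking ties by a fixed order amounts to adding a small function of $c$, and affects none of our bounds.

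The group $\mathcal G=\mathbb S_p^{m+1}$ acts on pairs $(a,c)$ by permuting the values of each coordinate separately.

**Definition 2.1 (Equivariant Fixed-Kernel Methods).** A *fixed-kernel method* $\mathcal A$ has a non-random positive semi-definite kernel $K$ on $\mathcal X\times\mathbb Z_p$. On training inputs $a^1,\dots,a^n$ it outputs a score in
$$\operatorname{span}\{K(\cdot,(a^j,c)) : j\le n,\ c\in\mathbb Z_p\}.$$
The coefficients may be random and may depend arbitrarily on the data. The method is *equivariant* if $\mathcal A(\sigma\mathcal D)\circ\sigma$ and $\mathcal A(\mathcal D)$ have the same law for every $\sigma\in\mathcal G$ and every dataset. We write $\operatorname{opt}(n)$ for the infimum of $\mathbb E\,L_0(\mathcal A(\mathcal D))$ over equivariant fixed-kernel methods.

This includes gradient descent from the zero function with the infinite-width tangent kernel of a fully connected network on one-hot inputs. The loss may be square or cross-entropy, and the stopping time is arbitrary.

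**Definition 2.2 (Degree and Error Floor).** A score has *degree at most $d$* if it is a sum of functions $f(a_I,c)$ with $|I|\le d$. Let $\varepsilon_d(p,m)$ be the least error of such a score. The *error floor* is $\varepsilon(p,m)=\varepsilon_{m-1}(p,m)$.

**Theorem 2.3 (Optimal Learning Curve).** *Let $1\le d\le m-1$ and $N=\binom mdp^d$. Then*
$$\varepsilon_d(p,m)-\binom m{d+1}\frac{n}{p^{d+1}}\;\le\;\operatorname{opt}(n)\;\le\;\varepsilon_d(p,m)+Ne^{-n/N}+\frac{1+(m+1)p\ln p}{n}.$$
*The upper bound uses the degree-$d$ polynomial kernel on one-hot inputs.*

The proof is in Appendix A. For fixed $m$ and $p\to\infty$, it follows that $\operatorname{opt}(n)=\varepsilon_d(p,m)+o(1)$ throughout $p^d\log p\ll n\ll p^{d+1}$.

The learner in the upper bound searches over relabellings to choose its coefficients. We do not claim that gradient descent finds them. The learner shows that no argument based only on equivariance and the span of the kernel can prove a larger error.

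## 3 Even Moduli

An even modulus contains copies of parity, since the label on a coset of $\{0,p/2\}^m$ alternates between two values. We show that these copies account for the entire floor.

### 3.1 The Error Floor

**Theorem 3.1 (Exact Floor).** *For every even $p$ and every $m\ge2$, $\varepsilon(p,m)=2^{-m}$.*

The lower bound is the case $d=m-1$ of Proposition 3.3 below. The main work is the matching construction.

**Proposition 3.2.** *For all $p,m\ge2$, some score of degree at most $m-1$ errs on at most $\lceil p/2\rceil^m$ inputs.*

*Proof sketch.* A quadratic score adds two residues correctly when their centered representatives do not wrap around. We subtract the other $m-2$ summands from the label and apply this score to the two summands nearest zero. Exponential weights select that pair without raising the degree. The errors can then be counted exactly. The full proof is in Appendix B.

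### 3.2 Sample Complexity of High Accuracy

**Proposition 3.3.** *Let $1\le d\le m-1$. For every $p$, $\varepsilon_d(p,m)\le2e^{-d^2/(8m)}$. For even $p$,*
$$\varepsilon_d(p,m)\ge\Pr\big[\operatorname{Bin}(m,\tfrac12)<\tfrac{m-d}2\big].$$

The lower bound applies the parity argument of Aspnes et al. (1994) to each coset. Both bounds are proved in Appendix B.

**Corollary 3.4.** *Fix $\eta\in(0,1/2)$. For all large $m$ and all even $p\ge p_0(m,\eta)$, the least $n$ with $\operatorname{opt}(n)\le\eta$ is $p^{\Theta(\sqrt m)}$, with constants depending only on $\eta$. The upper bound also holds for odd $p$.*

*Proof.* Take $d=\lceil\sqrt{8m\ln(4/\eta)}\rceil$. Then $\varepsilon_d\le\eta/2$, so $n=p^{d+1}$ suffices for large $p$ by Theorem 2.3.

Now take $d=\lfloor c\sqrt m\rfloor$, with $c>0$ small. By the central limit theorem, $\varepsilon_d\ge(\eta+1/2)/2$ for even $p$ and large $m$. Theorem 2.3 then excludes every $n\le p^d$ once $p$ is large. ∎

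So the square-loss bound of Mohamadi et al. has no classification analogue whose error is a constant independent of $m$.

## 4 General Moduli

Grokking experiments usually use a prime modulus, which contains no copy of parity. We show that a floor persists and that it can be much lower than $2^{-m}$.

### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound).** *For all $p,m\ge2$,*
$$\varepsilon(p,m)\ge\min\{\ell,\ m2^{m+3}\}^{-m}.$$
*In particular, every equivariant fixed-kernel method has expected error at least $(m2^{m+3})^{-m}-n/p^m$.*

*Proof sketch.* We may assume that $p$ is prime. If there are few errors, a low-degree polynomial over $\mathbb F_p$ vanishes on all of them. Its support is a set of correctly classified inputs that nearly fills every line it meets, in the directions we need. This lets us move label mass to incorrect labels while preserving every marginal that a score of degree $m-1$ can see. The total score is unchanged, although correctness says that it must decrease. The full proof is in Appendix C.

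### 4.2 Upper Bound

**Theorem 4.2 (Upper Bound).** *For every integer $q$ with $2\le q\le\ell$,*
$$\varepsilon(p,m)\le q^{-m}\sum_{j=0}^{2q-3}\binom mj(q-1)^j.$$

*Proof sketch.* Given an ordering of the inputs, a score of degree $m-1$ can reject the label $y(a)+t$ whenever some $a+te_i$ precedes $a$. Every nonzero $t$ becomes a short backward step after multiplication by one of $\pm1,\dots,\pm(q-1)$. We use a lexicographic order that tries these multipliers in turn. Each coordinate completes the work of the current multiplier with probability at least $1-1/q$. The full proof is in Appendix D.

**Corollary 4.3 (Dependence on the Least Prime Factor).** *For all $p,m\ge2$,*
$$\ell^{-m}\le\varepsilon(p,m)\le(m\ell)^{2\ell-3}\,\ell^{-m}.$$
*As $m\to\infty$, uniformly in $p$, we have $\varepsilon(p,m)\le\min\{\ell,m\}^{-(1-o(1))m}$. Hence $\varepsilon(p,m)=\ell^{-(1+o(1))m}$ whenever $\ell\le m$.*

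For example, the floor is $3^{-m}$, up to a factor $O(m^3)$, for every odd multiple of three. For large primes it is smaller than any fixed exponential in $m$. The square-loss bound does not distinguish among these moduli.

### 4.3 Two Summands

In the original grokking task, the floor can be determined for every modulus.

**Proposition 4.4.** *For all $p\ge2$, $\varepsilon(p,2)=\lfloor p^2/4\rfloor/p^2$. Thus $\operatorname{opt}(n)\to1/4$ when $p\log p\ll n\ll p^2$.*

This translates results of Strassen (1987) and Kopparty et al. (2020); see Appendix E. The range of $n$ includes the sample sizes just above $p^{5/3}$ at which Mohamadi et al. bound the error of large-margin networks. It therefore allows the two regimes to be compared under the same loss.

## 5 Additional Related Works

**Lower Bounds for Modular Addition and Kernels.** Huang and Li (2025) prove that label-permutation-equivariant learners need $\Omega(p)$ samples for small classification error. For fixed-kernel methods, Theorem 4.1 gives $\Omega(p^m)$. Theorem 2.3 parallels the square-loss plateaus of Ghorbani et al. (2021). Kernels adapted to the data can learn modular addition (Mallinar et al., 2024), and they fall outside Definition 2.1.

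**Critical Sets in Latin Squares.** The constant $1/4$ is also the least fraction of entries that can determine a Latin square. Hatami and Qian (2018) proved a constant-fraction lower bound, and Bean (2026) proved the exact value. Appendix D uses forced completion, a standard device in this subject (Bate and van Rees, 1999). To our knowledge, the exact value $2^{-m}$ for all even $p$ and the dependence on $\ell$ are new for $m\ge3$.

**Polynomial and Decomposition Methods.** Appendix C follows the plan of Hatami and Qian: pass to a locally dense subset, then find a second decomposition. Lemma C.1 is the polynomial argument of Dvir (2009), as used for line percolation by Balister et al. (2018). Lemma C.2 builds a fractional clique decomposition by perturbing the uniform one, in the spirit of Bowditch and Dukes (2019).

## 6 Conclusion

Equivariant fixed-kernel methods cannot reach vanishing error on modular addition from a vanishing fraction of the data. They can nevertheless be quite accurate. Their best accuracy tends to $3/4$ for two summands, and to $1-2^{-m}$ for $m$ summands and even moduli. An explanation of chance-level accuracy before grokking must therefore use how training selects the coefficients.

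**Future Work.** When $\ell$ is much larger than $m$, our bounds do not match: the floor lies between $2^{-(1+o(1))m^2}$ and $m^{-(1-o(1))m}$. We expect the upper bound to be nearer the truth. We have also not proved the lower bound of Corollary 3.4 for odd moduli.

## A Reduction from Kernels to Low-Degree Scores

We prove Theorem 2.3.

### A.1 Lower Bound

Fix a dataset. Let $Z$ be the set of pairs $(a,c)$ for which $a$ is a training input, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. A function in $\mathcal H$ lies in the span of the sections $K(\cdot,z)$, $z\in Z$, exactly when it is orthogonal to every member of $\mathcal H$ that vanishes on $Z$.

For $\sigma\in\mathcal G$, give $\mathcal H_\sigma=\{f\circ\sigma:f\in\mathcal H\}$ the inner product transported from $\mathcal H$. By equivariance, almost surely and for every $\sigma$, the output $F$ lies in $\mathcal H_\sigma$ and is orthogonal there to every function vanishing on $Z$.

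Give $U=\bigcap_\sigma\mathcal H_\sigma$ the sum of these inner products. Then $F\in U$ is orthogonal to every member of $U$ vanishing on $Z$. So $F$ lies in the span of the sections at $Z$ of the reproducing kernel $\bar K$ of $U$.

The group $\mathcal G$ acts on $U$ by isometries, so $\bar K$ is invariant. It therefore depends on $a,a'$ only through the set of coordinates where they agree. By inclusion–exclusion,
$$\bar K((a,c),(a',c'))=\sum_{I\subseteq\{1,\dots,m\}}\mathbf 1[a_I=a'_I]\,M_I(c,c')$$
for some matrices $M_I$.

Deleting the terms with $|I|>d$ turns $F$ into a score of degree at most $d$. This changes $F(a,\cdot)$ only if $a$ agrees with a training input in at least $d+1$ coordinates. Such inputs form a fraction at most $n\binom m{d+1}p^{-d-1}$ of $\mathcal X$. ∎

### A.2 Upper Bound

Use the kernel $\kappa(a,a')\mathbf 1[c=c']$, where $\kappa(a,a')=(\sum_i\mathbf 1[a_i=a_i'])^d$. The kernel $\kappa$ is a positive combination of all the kernels $\mathbf 1[a_I=a'_I]$ with $1\le|I|\le d$. Its function space $U_d$ is therefore spanned by the functions of at most $d$ coordinates, and has dimension $N'\le N$.

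**The sample spans $U_d$.** Let $\Phi(a)\in\mathbb R^{N'}$ list the values at $a$ of a basis of $U_d$ that is orthonormal under the uniform distribution. The value $\|\Phi(a)\|^2$ does not depend on the basis. Since $U_d$ is invariant under a transitive group, this value is $N'$ for every $a$.

The sections $\kappa(\cdot,a^j)$ span $U_d$ exactly when the vectors $\Phi(a^j)$ span $\mathbb R^{N'}$. Both conditions say that no nonzero member of $U_d$ vanishes on the sample.

Suppose that the vectors drawn so far span a subspace of codimension $k$. The projection of a fresh $\Phi(a)$ onto its orthogonal complement has mean squared norm $k$, and squared norm at most $N'$. It is thus nonzero with probability at least $k/N'$. After $n$ samples, the expected codimension is at most $N'(1-1/N')^n\le Ne^{-n/N}$. This bounds the probability that spanning fails.

**The learner.** Fix a score $F^*$ of degree at most $d$ with error $\varepsilon_d$. For $\tau\in\mathcal G$, let $y_\tau$ be the labelling whose graph is mapped by $\tau$ to the graph of $y$. Choose $\tau$ uniformly among those for which $y_\tau$ fits the data, and output $F^*\circ\tau$. If spanning fails or no such $\tau$ exists, output zero.

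This is a fixed-kernel method. It is equivariant because relabelling the data by $\sigma$ preserves spanning and replaces each admissible $\tau$ by $\tau\sigma^{-1}$.

The identity always fits the true data. Moreover, $L_0(F^*\circ\tau)\le\varepsilon_d+\Pr_a[y_\tau(a)\ne y(a)]$. By a union bound, the last term exceeds $u$ with probability at most $|\mathcal G|e^{-nu}$. Its expectation is therefore at most $(1+\ln|\mathcal G|)/n$. Finally, $\ln|\mathcal G|\le(m+1)p\ln p$. ∎

## B Bounds for Even Moduli

### B.1 Construction Attaining the Floor

**Lemma B.1.** *Exactly $k^m$ tuples in $\{0,\dots,2k-1\}^m$ have two smallest entries $r\le r'$ of equal parity with $r+r'\ge2k$.*

*Proof.* Write $r'=2k-u$, so that $1\le u\le k$. The number of tuples with $r=r'$ is
$$u^m-(u-1)^m-m(u-1)^{m-1}.$$
If $r<r'$, then $r\in\{u,u+2,\dots,2k-u-2\}$. It has $k-u$ possible values and $m$ possible positions, and the remaining entries have minimum $r'$. These tuples number
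$$m(k-u)\big(u^{m-1}-(u-1)^{m-1}\big).$$
Summing the first count over $u$ gives $k^m-m\sum_{u=1}^{k-1}u^{m-1}$. Summing the second by parts gives $m\sum_{u=1}^{k-1}u^{m-1}$. ∎

*Proof of Proposition 3.2.* Let $\lambda(u)$ be the representative of $u\in\mathbb Z_p$ in
$$J=\{-\lceil p/2\rceil+1,\dots,\lfloor p/2\rfloor\}.$$
Rank the residues in the order $0,1,-1,2,-2,\dots$. That is, set $\rho(u)=2\lambda(u)-1$ if $\lambda(u)>0$, and $\rho(u)=-2\lambda(u)$ otherwise. This is a bijection onto $\{0,\dots,p-1\}$. With $M=m^2p^2$, define
$$F(a,c)=-\sum_{i<j}M^{\sum_{h\ne i,j}\rho(a_h)}\Big(\lambda(a_i)+\lambda(a_j)-\lambda\big(c-\textstyle\sum_{h\ne i,j}a_h\big)\Big)^2.$$
Expand each square. The term containing $(\lambda(a_i)+\lambda(a_j))^2$ does not depend on $c$, and every other term omits $a_i$ or $a_j$. Up to a function of $a$ alone, $F$ thus has degree at most $m-1$.

Fix $a$, and let $u,v$ be its two entries of smallest rank. The largest weight $M^R$ belongs exactly to the pairs whose entries are $u,v$. Suppose that $\lambda(u)+\lambda(v)\in J$. Then the squares of these pairs vanish at $c=y(a)$ and are at least $1$ elsewhere. At $c=y(a)$, every other square is $0$ or $p^2$. For $c\ne y(a)$ we obtain
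$$F(a,y(a))\ge-\tbinom m2p^2M^{R-1}>-M^R\ge F(a,c).$$
So an error requires $\lambda(u)+\lambda(v)\notin J$.

If $p=2k$, this happens exactly when both representatives are positive with sum at least $k+1$, or both are nonpositive with sum at most $-k$. Equivalently, $\rho(u)$ and $\rho(v)$ have equal parity and sum at least $2k$. Lemma B.1 bounds the number of errors by $k^m$.

If $p=2k+1$, leaving $J$ implies that the two ranks have equal parity and sum at least $2k$. Adding $1$ to every rank injects these inputs into the set counted by Lemma B.1 with $k+1$ in place of $k$. There are at most $(k+1)^m$ errors. ∎

### B.2 Scores of Lower Degree

*Proof of Proposition 3.3.* For the upper bound, put $s(a)=\sum_i\bar a_i$ and $r=\lceil d/2\rceil$. Let $J$ consist of the $rp$ integers in $[\mathbb Es-rp/2,\ \mathbb Es+rp/2)$, and define
$$F(a,c)=-\prod_{z\in J,\ z\equiv c\ (\mathrm{mod}\ p)}(s(a)-z)^2.$$
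The leading term $-s(a)^{2r}$ is independent of $c$. The remainder has degree at most $2r-1\le d$. If $s(a)\in J$, the correct label has score zero and all others have negative score. Hoeffding's inequality gives
$$\Pr[s(a)\notin J]\le2e^{-r^2/(2m)}\le2e^{-d^2/(8m)}.$$

For the lower bound, let $F$ have degree at most $d$, and fix a coset $\{b+\frac p2\omega:\omega\in\{0,1\}^m\}$. The function
$$g(\omega)=F\big(b+\tfrac p2\omega,\ y(b)\big)-F\big(b+\tfrac p2\omega,\ y(b)+\tfrac p2\big)$$
is a real polynomial of degree at most $d$. At correctly classified points, $(-1)^{|\omega|}g(\omega)>0$.

Suppose that the coset has fewer than $\sum_{j<(m-d)/2}\binom mj$ errors. Then some nonzero multilinear polynomial $Q$ of degree less than $(m-d)/2$ vanishes on all of them. It follows that
$$\sum_\omega(-1)^{|\omega|}g(\omega)Q(\omega)^2>0.$$
But this sum is zero because $gQ^2$ has degree less than $m$. Averaging the resulting error bound over cosets finishes the proof. ∎

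## C Lower Bound for General Moduli

Until the final proof, assume that $p$ is prime. Identify $(a,c)$ with
$$x=(x_0,\dots,x_m)=(-c,a)\in\Omega=\mathbb F_p^{m+1}.$$
The correctly labelled pairs form the hyperplane $H=\{x:\sum_ix_i=0\}$, which we parametrize by $x_1,\dots,x_m$. The axis line through $x$ in direction $i$ meets $H$ at the single point
$$\pi_i(x)=x-\Big(\sum_jx_j\Big)e_i.$$
An *exchange line* is a set $\{h+t(e_i-e_j):t\in\mathbb F_p\}\subseteq H$, where $h\in H$ and $i\ne j$. Let $E_i$ be the operator that averages a real function on $\Omega$ over coordinate $i$.

**Lemma C.1.** *Let $0\le s<p$ be an integer, and let $B\subseteq H$ satisfy $|B|<(s+1)^m$. There is a nonempty $G\subseteq H\setminus B$ such that every exchange line meeting $G$ has at most $2s$ points outside $G$.*

*Proof.* By dimension counting, some nonzero $P\in\mathbb F_p[x_1,\dots,x_m]$ of degree at most $s$ in each variable vanishes on $B$. Let $G=\{h\in H:P(h)\ne0\}$. This set is nonempty because $s<p$.

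At most two variables change along an exchange line. If the line meets $G$, then $P$ restricts to a nonzero polynomial in $t$ of degree at most $2s$. It has at most $2s$ roots. ∎

**Lemma C.2.** *Let $\delta=2^{-m-2}$. Suppose that $G\subseteq H$ is nonempty and that every exchange line meeting $G$ has at most $\delta p/m$ points outside $G$. Put*
$$C=\{x\in\Omega:\pi_i(x)\in G\text{ for all }0\le i\le m\}.$$
*Then $C\not\subseteq H$. Moreover, there is a function $\mu$, positive on $C$ and zero elsewhere, with $E_i\mu=E_i(p\mathbf 1_G)$ for every $i$.*

*Proof.* Note that $G\subseteq C$. Call an axis line *good* if its point in $H$ belongs to $G$. All other axis lines are disjoint from $C$.

On a good line $\{h+te_i\}$ with $h\in G$, we have $\pi_j(h+te_i)=h+t(e_i-e_j)$. Each of the $m$ indices $j\ne i$ excludes at most $\delta p/m$ values of $t$. Hence
$$\text{at most a }\delta\text{ fraction of any good line lies outside }C.\tag{C.1}$$
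Since $(1-\delta)p>1$, it follows that $C\not\subseteq H$.

Define the seminorm $|g|_*=\max_i\|E_ig\|_\infty$ and the operator
$$\Pi=I-\prod_{i=0}^m(I-E_i)=\sum_{i=0}^m\Big(\prod_{j<i}(I-E_j)\Big)E_i.$$
The $E_i$ are commuting projections, and each $I-E_j$ has operator norm at most $2$ in the supremum norm. Therefore
$$E_i\Pi=E_i,\qquad\|\Pi g\|_\infty\le(2^{m+1}-1)\,|g|_*.\tag{C.2}$$

Put $\theta=(2^{m+1}-1)\delta<1/2$, and define
$$g_0=p\mathbf 1_G-\mathbf 1_C,\qquad g_{k+1}=g_k-\mathbf 1_C\,\Pi g_k.$$
Every $g_k$ is supported on $C$, so it vanishes on lines that are not good. On a good line, $p\mathbf 1_G$ has average $1$. Thus (C.1) gives $|g_0|_*\le\delta$.

By (C.2),
$$E_ig_{k+1}=E_i\big(\mathbf 1_{\Omega\setminus C}\,\Pi g_k\big).$$
On a good line, (C.1) bounds the absolute value of this average by $\delta\|\Pi g_k\|_\infty\le\theta|g_k|_*$. By induction,
$$|g_k|_*\le\delta\theta^k,\qquad\|\Pi g_k\|_\infty\le\theta^{k+1}.$$

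Now set
$$\mu=\mathbf 1_C\Big(1+\sum_{k\ge0}\Pi g_k\Big).$$
The series is bounded in absolute value by $\theta/(1-\theta)<1$, so $\mu>0$ on $C$. Also $p\mathbf 1_G-\mu=\lim_kg_k$, and this limit has average zero on every axis line. ∎

*Proof of Theorem 4.1.* First let $p$ be prime. Let $F$ have degree at most $m-1$, and let $B\subseteq H$ correspond to its errors. Put $s=\lfloor p/(m2^{m+3})\rfloor$, and suppose that $|B|<(s+1)^m$. Lemma C.1 provides $G\subseteq H\setminus B$. Since $2s\le\delta p/m$, Lemma C.2 provides $C$ and $\mu$.

Consider
$$D(x)=F(a,y(a))-F(a,c).$$
This is a sum of functions that each omit a coordinate of $x$; in particular, the first term omits $x_0$. A function that omits $x_i$ has the same inner product with $\mu$ as with $p\mathbf 1_G$. Since $D$ vanishes on $H$,
$$\sum_xD(x)\mu(x)=p\sum_{x\in G}D(x)=0.$$
If $x\in C\setminus H$, however, then $\pi_0(x)\in G$. So $F$ is correct at $a$ while $c\ne y(a)$, which gives $D(x)>0$. Such points exist and $\mu$ is positive on them, so the sum is positive. This is a contradiction. Hence
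$$|B|\ge(s+1)^m\ge\max\{1,\ p/(m2^{m+3})\}^m,$$
which is the claim for primes.

For general $p$, partition $\mathcal X$ into cosets $b+\frac p\ell\mathbb Z_\ell^m$. On each coset,
$$(a,c)\longmapsto F\big(b+\tfrac p\ell a,\ y(b)+\tfrac p\ell c\big)$$
is a score of degree at most $m-1$ for addition modulo $\ell$. It is correct wherever $F$ is correct. Thus $\varepsilon(p,m)\ge\varepsilon(\ell,m)$.

The statement about kernel methods follows from Theorem 2.3 with $d=m-1$. ∎

## D Upper Bound for General Moduli

Given a total order $\prec$ on $\mathcal X$, call $a$ *forced* if for every nonzero $t\in\mathbb Z_p$ there is an $i$ with $a+te_i\prec a$.

**Lemma D.1.** *For every total order, some score of degree at most $m-1$ is correct at all forced inputs.*

*Proof.* Give the $k$th input in the order the weight $w=(m+1)^{-k}$, and set
$$F(a,c)=-\sum_{i=1}^mw\big(a+(c-y(a))e_i\big).$$
The argument of the $i$th term has $i$th coordinate $c-\sum_{j\ne i}a_j$. That term therefore omits $a_i$.

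We have $F(a,y(a))=-m\,w(a)$. If $a$ is forced and $t\ne0$, then one term of $F(a,y(a)+t)$ is at most $-(m+1)w(a)$, and the others are negative. ∎

*Proof of Theorem 4.2.* List $\pm1,\dots,\pm(q-1)$ as $\xi_1,\dots,\xi_{2q-2}$, and put $\xi_j=1$ for $j>2q-2$. All are units modulo $p$, since $q\le\ell$. Let $v=\lfloor p/q\rfloor$.

Fix a nonzero $t\in\mathbb Z_p$. Among the $q$ points $0,t,\dots,(q-1)t$ on the cycle $\mathbb Z_p$, two are at distance at most $p/q$. They are distinct because their difference is a unit times $t$. Hence
$$\xi_jt\equiv-u\pmod p\quad\text{for some }j\le2q-2\text{ and }1\le u\le v.\tag{D.1}$$

Encode each input $a$ by digits $z_1,\dots,z_m$ as follows. Start with a counter $j=1$. At coordinate $i$, set $z_i=\overline{\xi_ja_i}$, and then increase $j$ by one if $z_i\ge v$. The earlier digits determine the current multiplier, which is a unit. So the encoding is a bijection from $\mathcal X$ to $\{0,\dots,p-1\}^m$. Order the inputs lexicographically by their digits.

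Suppose that at least $2q-2$ digits of $a$ are at least $v$. Given $t\ne0$, choose $j$ and $u$ from (D.1). Let $i$ be the coordinate at which the counter moves from $j$ to $j+1$, so that $z_i\ge v\ge u$. The input $a+te_i$ has the same digits as $a$ before position $i$, and its $i$th digit is $z_i-u\in[0,z_i)$. It therefore precedes $a$. This shows that $a$ is forced.

For uniform $a$, the digits are independent and uniform. Each is at least $v$ with probability at least $1-1/q$. Lemma D.1 now gives
$$\varepsilon(p,m)\le\Pr\big[\operatorname{Bin}(m,1-1/q)\le2q-3\big],$$
which is the stated sum. ∎

*Proof of Corollary 4.3.* The lower bound follows from Theorem 4.1. For the first upper bound, take $q=\ell$ and use
$$\sum_{j\le J}\binom mj(\ell-1)^j\le\big(1+m(\ell-1)\big)^J\le(m\ell)^J.$$

For the uniform bound, take $q=\min\{\ell,\lfloor m/\ln m\rfloor\}$. Every index $j$ in the sum is then at most $2m/\ln m$. So $(q-1)^j\le q^{o(m)}$, and the binomial coefficients sum to $2^{o(m)}\le q^{o(m)}$, uniformly in $p$. Thus $\varepsilon(p,m)\le q^{-(1-o(1))m}$. Finally, $q\ge\min\{\ell,m\}^{1-o(1)}$. ∎

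## E The Exact Floor for Two Summands

We use Theorem 3 of Kopparty et al. (2020): the matrix multiplication tensor
$$T=\sum_{a,b,c\in\mathbb Z_p}X_{ab}Y_{bc}Z_{ca}$$
has border subrank $\lceil3p^2/4\rceil$. In particular, if a limit of rescalings of the variables of $T$ is a sum of $r$ monomials sharing no variable, then $r\le\lceil3p^2/4\rceil$.

*Proof of Proposition 4.4.* Let a score $F$ of degree at most one be correct on a set $S$ of pairs $(a,b)$. The inequalities are strict, so after perturbing and rescaling we may take its component functions to be integer-valued. For a large integer $M$, put
$$D(a,b,c)=F(a,b,a+b)-F(a,b,c)+M\,\mathbf 1[(a,b)\notin S].$$
Then $D=f(a,b)+g(b,c)+h(c,a)$ for integer-valued $f,g,h$. Moreover, $D\ge0$, with equality exactly when $(a,b)\in S$ and $c=a+b$.

Multiply $X_{ab},Y_{bc},Z_{ca}$ by $\tau^{f(a,b)},\tau^{g(b,c)},\tau^{h(c,a)}$ respectively, and let $\tau\to0$. Exactly $|S|$ monomials remain. They share no variable, since any two of $a,b,a+b$ determine the third. Hence $|S|\le\lceil3p^2/4\rceil$, and there are at least $\lfloor p^2/4\rfloor$ errors.

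For the upper bound, use the score of Appendix B.1, which for $m=2$ is Strassen's quadratic. It errs only when $\lambda(a)+\lambda(b)\notin J$. There are $k^2$ such pairs when $p=2k$, and $k(k+1)$ when $p=2k+1$. Both counts equal $\lfloor p^2/4\rfloor$. Theorem 2.3 gives the statement about $\operatorname{opt}(n)$. ∎
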